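# The Hellinger semimetric determines the size of the likelihood martingales of a scalar diffusion

Claude

*Autonomous unpublished manuscript*

The log-likelihood of a Brownian semimartingale model is driven by a family of martingales, whose quadratic variations define a random Hellinger semimetric. We ask whether this semimetric determines the supremum of the family, as the canonical metric does for a Gaussian process. For time-homogeneous scalar diffusions it does. The supremum and the Gaussian width of the parameter set in the observed semimetric have equivalent moments at every stopping time, and at most times the two random variables are themselves of the same order. The constants do not depend on the model, and no ergodicity, recurrence or smoothness is needed. Equivalently, integrals of the form $\int g(Y)\,dY$ satisfy both Burkholder–Davis–Gundy inequalities in every Banach space. The conclusion fails for time-dependent drifts and in dimension two.

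*Keywords:* Burkholder–Davis–Gundy inequality; decoupling; Hellinger distance; majorizing measure; Ray–Knight theorem; scalar diffusion

## 1. Introduction

Let $X$ be a continuously observed solution of

$$dX_t=\theta(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0,\tag{1.1}$$

where $\sigma$ is known and $\theta$ ranges over a set of functions $\Theta$. If $\theta_0$ is the true drift, the log-likelihood ratio at time $t$ is $M_t^\theta-\frac12h_t^2(\theta,\theta_0)$, where

$$M_t^\theta=\int_0^t\frac{\theta-\theta_0}{\sigma}(X_s)\,dB_s,\qquad h_t^2(\theta,\psi)=\int_0^t\Big(\frac{\theta-\psi}{\sigma}\Big)^2(X_s)\,ds .$$

Van der Meulen, van der Vaart and van Zanten (2006) measure the concentration of posterior distributions in the Hellinger semimetric $h_t$. They handle its randomness by assuming that it lies between two deterministic semimetrics (their Assumption 2.1), and compute the complexity of the model from these. We ask whether $h_t$ can do this work by itself. *Does the geometry of the random space $(\Theta,h_t)$ determine the size of $\sup_\theta|M^\theta|$, from above and from below?*

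For a signal in white noise the answer is the majorizing measure theorem of Talagrand (1987). In Gaussian regression with an independent design it follows by conditioning on the design. That argument is unavailable for a diffusion. By Tanaka's formula, the occupation measure and the endpoint of the path determine every $M_t^\theta$, so conditioning on them leaves no noise at all.

The maximal inequalities in use for diffusions are upper bounds in terms of deterministic semimetrics. Nishiyama (1999) and van Zanten (2005) require such a semimetric to dominate $h_t$. Van der Vaart and van Zanten (2005) obtain necessary and sufficient conditions for Donsker theorems in the ergodic case, where $h_t/\sqrt t$ has a deterministic limit. Loukianova and Loukianov (2008), Nickl and Ray (2020) and Aeckerle-Willems and Strauch (2021) give further bounds under recurrence or ergodicity.

For general martingales the answer is negative. The Burkholder–Davis–Gundy inequalities, with a Gaussian norm in place of the square function, characterize the UMD Banach spaces (Garling 1986; van Neerven, Veraar and Weis 2007; Yaroslavtsev 2020). For supremum norms even the upper inequality has no dimension-free constant (see Cox and Geiss 2021). The closest positive results that we know are of two kinds. Klass (1988, 1990) allows any norm, but requires independent increments. Barlow and Yor (1981) treat functions of Brownian motion, but for the single class of indicators of half-lines. Bass (1987) and Davis (1987) derive that inequality from subadditivity and Brownian scaling.

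We show that in model (1.1) the answer is positive for every parameter set and every diffusion. Theorem 2.1 compares moments and tails at arbitrary stopping times. Theorem 2.2 compares the two random variables on the same path.

The proof has two parts. At a hitting time, the Ray–Knight theorem turns the family $(M^\theta)$ into a Gaussian chaos of order two, which can be decoupled in any norm. A good-$\lambda$ argument then passes to general stopping times. An arbitrary parameter set has no scaling property, and we replace scaling by a choice of intervals through quantiles of the range of the path.

Section 2 states the results, Section 3 applies them, and Section 4 contains the proofs.

## 2. Main results

Let $I$ be an open interval, and let $\sigma>0$ and $\theta_0$ be Borel functions on $I$ such that $(1+|\theta_0|)/\sigma^2$ is locally integrable. Then (1.1) with $\theta=\theta_0$ has a weak solution, unique in law, until it leaves $I$ (Karatzas and Shreve 1991: Section 5.5). We assume that it does not leave $I$ in finite time. The set $\Theta$ is countable and contains $\theta_0$. Each function $(\theta-\theta_0)/\sigma^2$ is locally square integrable, which makes $h_t$ finite.

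The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to universal factors. Let $\tilde B$ be a Brownian motion independent of everything else, and let $\tilde E$ be the expectation over $\tilde B$ alone. Put

$$S_t=\sup_{s\le t}\,\sup_{\theta\in\Theta}|M_s^\theta|,\qquad \Gamma_t=\tilde E\sup_{\theta\in\Theta}\Big|\int_0^t\frac{\theta-\theta_0}{\sigma}(X_s)\,d\tilde B_s\Big| .\tag{2.1}$$

Both processes are non-decreasing, and we define them at $t=\infty$ by their limits.

Given $X$, the integrals in $\Gamma_t$ form a centred Gaussian process that vanishes at $\theta_0$ and has canonical semimetric $h_t$. So $\Gamma_t$ is the Gaussian width of $(\Theta,h_t)$. By Talagrand's theorem, on every path,

$$\Gamma_t\asymp\gamma_2(\Theta,h_t):=\inf_\Pi\,\sup_{\theta\in\Theta}\int_0^\infty\sqrt{\log\frac1{\Pi(\psi:h_t(\psi,\theta)\le\varepsilon)}}\;d\varepsilon,\tag{2.2}$$

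where the infimum is over all priors on $\Theta$.

**Theorem 2.1.** *For every $p>0$ there is a constant $C_p$, depending on $p$ only, such that for every stopping time $\tau\le\infty$,*

$$C_p^{-1}\,E\Gamma_\tau^p\le ES_\tau^p\le C_p\,E\Gamma_\tau^p .\tag{2.3}$$

*Furthermore, for all $a>0$ and $K\ge1$,*

$$P(S_\tau>Ka,\ \Gamma_\tau\le a)+P(\Gamma_\tau>Ka,\ S_\tau\le a)\le Ce^{-cK}.\tag{2.4}$$

Letting $K\to\infty$ shows that the events $\{S_\tau<\infty\}$ and $\{\Gamma_\tau<\infty\}$ coincide almost surely. Because the constants are universal, the theorem also applies when the coefficients, the parameter set and the observation time all depend on an index $n$. For any numbers $a_n>0$,

$$S^n=O_P(a_n)\quad\text{if and only if}\quad\gamma_2(\Theta^n,h_n)=O_P(a_n),\tag{2.5}$$

and likewise with $o_P$. Applied to classes of small increments, this is a necessary and sufficient condition for asymptotic equicontinuity in the parameter, uniformly in time.

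Outside the ergodic case $\Gamma_t$ need not have a deterministic order of magnitude. One then wants to compare $S_t$ with the observed value of $\Gamma_t$. This cannot be done at all stopping times: for $\Theta=\{\theta_0,\theta_0+\sigma\}$ it would contradict the law of the iterated logarithm. It can be done at most deterministic times.

**Theorem 2.2.** *For all $T>0$ and $K\ge1$,*

$$\frac1T\int_0^TP\big(K^{-1}\Gamma_t\le S_t\le K\Gamma_t\big)\,dt\ \ge\ 1-CK^{-1/3}.$$

We do not know whether the average over $t$ can be removed. In both theorems the set $\Theta$ is deterministic; suprema over random Hellinger balls are not covered.

In terms of vector-valued integration, Theorem 2.1 reads as follows.

**Corollary 2.3.** *Let $Y$ be a real continuous local martingale. Let $g$ be a locally square integrable function on $\mathbb R$ with values in a finite-dimensional subspace of an arbitrary Banach space. For every $p>0$ and every finite stopping time $\tau$, the quantities*

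$$E\sup_{t\le\tau}\Big\|\int_0^tg(Y_s)\,dY_s\Big\|^p\qquad\text{and}\qquad E\Big(\tilde E\Big\|\int_0^\tau g(Y_s)\,d\tilde B_{[Y]_s}\Big\|\Big)^p$$

*agree up to factors that depend on $p$ only.*

Neither time-homogeneity nor the restriction to one dimension can be dropped. In the next statement $S$ and $\Gamma$ are defined by the obvious analogues of (2.1).

**Proposition 2.4.**

(i) *For scalar models with drifts $\theta(t,X_t)$, neither inequality in (2.3) holds with a constant independent of the model.*

(ii) *For every $K$ there are two time-homogeneous planar diffusion models and a stopping time $\tau$ with the following property. The models have the same Hellinger semimetric on every path, but $S_\tau\le\pi/2$ in one and $S_\tau\ge K$ in the other.*

## 3. Special cases

### 3.1. Ergodic diffusion

Suppose that $X$ has an invariant probability measure $\mu_0$ and that $d(\theta,\psi)=\|(\theta-\psi)/\sigma\|_{L_2(\mu_0)}$ is finite. Then $h_T\le O_P(\sqrt T)\,d$ uniformly on $\Theta$ (van der Meulen et al. 2006: Section 3.3), and $h_T/\sqrt T\to d$ on finite subsets. By (2.5), $S_T=O_P(\sqrt T)$ if and only if $\gamma_2(\Theta,d)<\infty$. This is the boundedness form of the principle of van der Vaart and van Zanten (2005): in the ergodic case only the Gaussian limit matters.

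### 3.2. Perturbed dynamical system

That principle fails in the small-noise model. Let $\theta_0=1$ and $x_0=0$, let $\sigma$ be a constant, and let every $\theta-\theta_0$ be supported in $[0,1]$. Put $\delta=\frac12\sigma^2\log2$. Let $V$ be a Brownian motion, and let $\xi_k$ be standard normal variables, all independent. Then, for every $\sigma$ and $\Theta$,

$$\sigma\,ES_\infty\asymp E\sup_{\theta\in\Theta}\Big|\sum_{k\ge0}\xi_k\int_{k\delta}^{(k+1)\delta}(\theta-\theta_0)\,dV\Big|.\tag{3.1}$$

To see this, note that $Y=\exp(-2X/\sigma^2)$ is a time-changed Brownian motion, started at 1 and run until it hits 0. We have $M^\theta=\int g_\theta(Y)\,dY$ with $g_\theta(y)=-(\theta-\theta_0)(x)/(2y)$, where $y=e^{-2x/\sigma^2}$. The interval $2^{-k-1}<y\le2^{-k}$ corresponds to $k\delta\le x<(k+1)\delta$, and there $2^{-k}(2y)^{-2}|dy|\asymp\sigma^{-2}dx$. So (3.1) follows from Lemma 4.2 below and monotone convergence.

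The white noise limit corresponds to replacing every $\xi_k$ by 1. If $\delta=1/n$ and the perturbations are the $n$ functions $\sqrt n\,\mathbf 1_{[k/n,(k+1)/n)}$, then (3.1) has order $\log n$, against $\sqrt{\log n}$ for white noise. Multiply these functions by $(\log n)^{-3/4}$ and take their union over $n=2^{2^j}$, $j\ge1$. This gives a single class whose Gaussian limit is bounded, although $\sigma ES_\infty$ is unbounded as $\sigma\to0$.

### 3.3. Monotone drift functions

Let $\sigma$ be continuous. Let $\Theta$ consist of monotone functions bounded by 1 and include the constants $\pm1$. Put $v_t=\int_0^t\sigma^{-2}(X_s)\,ds$. Given $X$, the process

$$x\mapsto\int_0^t\mathbf 1\{X_s\le x\}\,\sigma^{-1}(X_s)\,d\tilde B_s$$

is a Brownian motion run for a total time $v_t$. Outside a countable set, each $\theta$ is a mixture of the functions $\pm(2\cdot\mathbf 1_{(-\infty,x]}-1)$ and $\pm1$. Hence $\Gamma_t\asymp\sqrt{v_t}$, and $ES_\tau^p$ is of the order $Ev_\tau^{p/2}$ for all $p$ and $\tau$.

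This holds on the whole state space, for transient and recurrent diffusions alike. For Brownian motion and indicators of half-lines, Tanaka's formula turns the upper bound into the local time inequality of Barlow and Yor (1981).

### 3.4. Multiplier bootstrap

Let $\mathcal F$ be a countable class of test functions containing 0, and take $\Theta=\theta_0+\sigma\mathcal F$. Then $S_t$ is a supremum of score statistics for the hypothesis that the drift is $\theta_0$. The variable $\Gamma_t$ is the mean of the Gaussian multiplier bootstrap for these scores at time $t$. It can be simulated from the data without reference to $\theta_0$.

By Theorem 2.2, the test that rejects when $S_t>K\Gamma_t$ has level at most $CK^{-1/3}$, on average over $t\le T$. Conversely, $S_t\ge\Gamma_t/K$ with average probability at least $1-CK^{-1/3}$. The bootstrap thus finds the correct order of the critical value for every scalar diffusion, including those whose scores have no Gaussian or mixed Gaussian limit.

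## 4. Proofs

### 4.1. Proof of Theorem 2.1 and Corollary 2.3

Both $S_\tau$ and $\Gamma_\tau$ are increasing limits of the variables obtained by taking a finite subset of $\Theta$ and stopping when $X$ leaves a compact subinterval of $I$. Inequalities (2.3) and (2.4) pass to such limits. We may therefore assume that $\Theta$ is finite and that the functions $\theta-\theta_0$ have compact support.

Let $s$ be the scale function and $Y=s(X)$, so that $dY=(s'\sigma)(X)\,dB$. The vector $(M^\theta)$ equals $\int g(Y)\,dY$, where $g$ has coordinates $g_\theta\circ s=(\theta-\theta_0)/(s'\sigma^2)$. Extended by zero, $g$ is square integrable on $\mathbb R$. The corollary reduces to square integrable $g$ by the same stopping argument.

By the Dambis–Dubins–Schwarz theorem, $Y_t=W_{[Y]_t}$ for a Brownian motion $W$ in a filtration for which $[Y]_\tau$ is a stopping time. This time change preserves the integrals and their covariations. So it suffices to treat

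$$M_t=\int_0^tg(W_r)\,dW_r,$$

where $g$ is square integrable with values in a finite-dimensional normed space.

Write $P_y$ for the law of $W$ started at $y$, write $H_b$ for the hitting time of $b$, and write $\eta_J$ for the exit time from an open interval $J$. Define

$$R(s,t)=\max_{s\le u\le v\le t}\|M_v-M_u\|,\qquad\Gamma(s,t)=\tilde E\Big\|\int_s^tg(W_r)\,d\tilde B_r\Big\| .$$

Then $S_t\le R(0,t)\le2S_t$. Let $A$ be either of these two functionals, and let $A'$ be the other.

The functional $A$ is continuous, vanishes for $s=t$, and satisfies $A(r,t)\le A(r,s)+A(s,t)$. It increases with the time interval; for $\Gamma$ this is Jensen's inequality. Given the past at a finite stopping time $\rho$, the process $A(\rho,\rho+\cdot)$ has the law of $A(0,\cdot)$ under $P_{W_\rho}$. Put

$$m_A(J)=\sup_{y\in J}E_yA(0,\eta_J).$$

We need three lemmas, which are proved in Sections 4.2–4.4. The first is a form of the lemma of Khas'minskii (1959).

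**Lemma 4.1.** *Let $J\neq\mathbb R$, and suppose that $P_y(A(0,\eta_J)\le x)\ge\varepsilon>0$ for all $y\in J$. Then $P_y(A(0,\eta_J)>nx)\le(1-\varepsilon)^n$ for all $y\in J$ and $n\in\mathbb N$, and $m_A(J)\le x/\varepsilon$.*

**Lemma 4.2.** *Suppose that $g$ vanishes on $(1,\infty)$. Let $D_k=(2^{-k-1},2^{-k}]$ and, with $\xi_k$ and $V$ as in Section 3.2, put*

$$\mu=E_1\|M_{H_0}\|,\qquad\gamma=E_1\Gamma(0,H_0),\qquad G=E\Big\|\sum_{k\ge0}2^{-k/2}\xi_k\int_{D_k}g\,dV\Big\|.$$

(i) *Under $P_1$, the vector $M_{H_0}$ is a measurable function of the local times $(L^x_{H_0})_{0\le x\le1}$.*

(ii) *We have $\mu/2\le\gamma\le10G\le40\mu$.*

(iii) *Among starting points $y>0$, the variable $A(0,H_0)$ is stochastically largest for $y=1$. Moreover, $m_\Gamma((0,\infty))=\gamma$ and $m_R((0,\infty))\le8\mu$.*

**Lemma 4.3.** *For every bounded open interval $J$ we have $m_A(J)\le160\,m_{A'}(J)$.*

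Translating, reflecting or rescaling $W$ only changes $g$, so Lemma 4.2 applies to any two distinct points in place of 1 and 0.

Put $\Lambda=32\cdot160$. We claim that, for all $y$ and all $x>0$,

$$P_y\big(A(0,t)\ge\Lambda x\text{ and }A'(0,t)\le x\text{ for some }t\big)\le\tfrac12.\tag{4.1}$$

Let $\rho=\inf\{t:A'(0,t)>x\}$. Let $a$ and $b$ be the infimum and supremum, possibly infinite, of the interval

$$\{z:P_y(H_z\le\rho)\ge1/8\}.$$

Since $\rho>0$, we have $a<y<b$. Take $J=(a',b')$ with $a<a'<y<b'<b$. For $z\in[y,b')$, a path from $y$ to $b'$ passes through $z$. Hence

$$P_z(A'(0,\eta_J)\le x)\ge P_y(A'(H_z,H_{b'})\le x)\ge P_y(H_{b'}\le\rho)\ge\tfrac18 .$$

The same bound holds for $z\in(a',y]$. Lemmas 4.1 and 4.3 give $E_yA(0,\eta_J)\le\Lambda x/4$. By monotone convergence this remains true for $J=(a,b)$.

If $b$ is finite, then $H_z\downarrow H_b$ almost surely as $z\downarrow b$, so $P_y(H_b<\rho)\le1/8$. The same holds for $a$. Thus $\rho\le\eta_{(a,b)}$ with probability at least $3/4$. Any $t$ as in (4.1) satisfies $t\le\rho$, and (4.1) follows from Markov's inequality.

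Now let $\lambda\ge0$, and define

$$\rho_n=\inf\{t:A(0,t)>\lambda+n\Lambda x\},\qquad F_n=\{\rho_n<\tau,\ A'(0,\rho_n)\le x\}.$$

On $F_{n+1}$ the event $F_n$ occurs, $A(\rho_n,\rho_{n+1})\ge\Lambda x$ and $A'(\rho_n,\rho_{n+1})\le x$. Applying (4.1) at time $\rho_n$ gives $P(F_{n+1})\le P(F_n)/2$. Consequently

$$P\big(A(0,\tau)>\lambda+n\Lambda x,\ A'(0,\tau)\le x\big)\le2^{-n}P(A(0,\tau)>\lambda).\tag{4.2}$$

The choice $\lambda=0$ proves (2.4).

For the moments we follow Burkholder (1973). Take $x=\lambda/(n\Lambda)$ in (4.2) and integrate against $p\lambda^{p-1}d\lambda$ to obtain

$$2^{-p}EA(0,\tau)^p\le(n\Lambda)^pEA'(0,\tau)^p+2^{-n}EA(0,\tau)^p.$$

By stopping and monotone convergence we may assume that $A(0,\tau)$ is bounded. Any $n\ge p+1$ then gives (2.3) and the corollary. □

### 4.2. Proof of Lemma 4.1

Let $\rho=\inf\{t:A(0,t)>nx\}$. The event $\{\rho<\eta_J\}$ equals $\{A(0,\eta_J)>nx\}$, and on it $A(0,\rho)=nx$. If $A(0,\eta_J)>(n+1)x$, then subadditivity gives $A(\rho,\eta_J)>x$. Given the past at $\rho$, this has probability at most $1-\varepsilon$. The tail bound follows by induction, and summing it gives the bound on the mean. □

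### 4.3. Proof of Lemma 4.2

Start $W$ at 1 and write $L^x=L^x_{H_0}$. The first Ray–Knight theorem states that $(L^x)_{0\le x\le1}$ has the law of $(|Z_x|^2)_{0\le x\le1}$, where $Z$ is a planar Brownian motion started at the origin (Revuz and Yor 1999: Theorem XI.2.2). For $0\le x\le1$, the formulas of Tanaka and Itô give

$$\int_0^{H_0}\mathbf 1\{W_t\le x\}\,dW_t=\tfrac12L^x-x,\qquad\int_0^xZ\cdot dZ=\tfrac12|Z_x|^2-x .$$

So for step functions $g$, assertion (i) holds and $M_{H_0}$ has the law of

$$Q(Z)=\int_0^1g(x)\,Z_x\cdot dZ_x .$$

Coordinatewise, both integrals are isometries on $L_2([0,1],2x\,dx)$. Both conclusions therefore extend to all $g$, and $M_{\cdot\wedge H_0}$ is bounded in $L_2$.

For a bounded deterministic function $u$, put $N(u)=E\|\int_0^1gu\,dV\|$. This is a seminorm, continuous under bounded pointwise convergence. It depends only on $|u|$. It increases with $|u|$, because increasing $|u|$ amounts to adding an independent centred Gaussian vector. By the occupation times formula, $\gamma=EN(|Z|)$.

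*The bound $\mu\le2\gamma$.* We use the standard decoupling of a Gaussian chaos by rotation (cf. Kwapień 1987). Let $Z'$ be an independent copy of $Z$. Then $U=(Z+Z')/\sqrt2$ and $U'=(Z-Z')/\sqrt2$ are independent planar Brownian motions, and

$$\Xi:=Q(Z)-Q(Z')=\int_0^1g\,(U\cdot dU'+U'\cdot dU).$$

Since $Q(Z')$ is centred, $\mu\le E\|\Xi\|\le2\mu$. Each of the two integrals on the right has expected norm $EN(|Z|)$. Hence $\mu\le2\gamma$.

*The bound $G\le4\mu$.* In $L_2$ we have the orthogonal expansion

$$\Xi=\sum_{i,k\ge0}\Xi_{i,k},\qquad\Xi_{i,k}=\int_{x\in D_i}\int_{y\in D_k}g(x\vee y)\,dU_x\cdot dU'_y .$$

Let $\epsilon_{-1},\epsilon_0,\dots$ be independent random signs. Multiply $dU$ by $\epsilon_{i-1}$ on $D_i$, and $dU'$ by $\epsilon_k$ on $D_k$. This preserves the law of $\Xi$ and multiplies $\Xi_{i,k}$ by $\epsilon_{i-1}\epsilon_k$. Averaging over the signs gives $E\|\sum_k\Xi_{k+1,k}\|\le2\mu$.

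The interval $D_{k+1}$ lies to the left of $D_k$. Hence $\Xi_{k+1,k}=\int_{D_k}g(y)\,\Delta_k\cdot dU'_y$, where $\Delta_k$ is the increment of $U$ over $D_{k+1}$. Conditioning on $U$, we find

$$EN\Big(\sum_k|\Delta_k|\mathbf 1_{D_k}\Big)\le2\mu .$$

The first coordinates of the $\Delta_k$ are independent normal variables with standard deviations $2^{-k/2}/2$. By monotonicity of $N$, the left-hand side is at least $G/2$.

*The bound $\gamma\le10G$.* Let $e$ range over the four signed coordinate vectors of the plane, and put

$$\kappa_i^e=\sup_{x\in D_i}e\cdot(Z_x-Z_{2^{-i-1}}).$$

For $x\in D_k$ we have $|Z_x|\le\sum_e\sum_{j\ge0}\kappa^e_{k+j}$. For fixed $e$, the reflection principle shows that the sequence $(\kappa_i^e)$ has the law of $(2^{-(i+1)/2}|\xi_i|)$. Therefore

$$\gamma\le\sum_e\sum_{j\ge0}EN\Big(\sum_k\kappa^e_{k+j}\mathbf 1_{D_k}\Big)=4G\sum_{j\ge0}2^{-(j+1)/2}\le10G .$$

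This proves (ii).

For (iii), a path started at $y>1$ has $A(0,H_1)=0$. For $y<1$, the law of $A(0,H_0)$ under $P_y$ is that of $A(H_y,H_0)$ under $P_1$. This gives the stochastic ordering and the value of $m_\Gamma$. Doob's inequality gives $P_1(R(0,H_0)>4\mu)\le1/2$, and Lemma 4.1 then gives $m_R((0,\infty))\le8\mu$. □

### 4.4. Proof of Lemma 4.3

We may take $J=(0,2)$. Put $g^-=g\mathbf 1_{(-\infty,1]}$ and $g^+=g-g^-$, and mark the objects built from these functions by the same signs. Let $\mu^\pm$ and $\gamma^\pm$ be the quantities of Lemma 4.2, with $H_2$ in place of $H_0$ for $g^+$. Since

$$A(0,\eta_J)\le A^-(0,H_0)+A^+(0,H_2),$$

that lemma yields

$$m_R(J)\le16(\gamma^-+\gamma^+),\qquad m_\Gamma(J)\le40(\mu^-+\mu^+).$$

By symmetry it remains to show that $\gamma^-\le2m_\Gamma(J)$ and $\mu^-\le2m_R(J)$.

Start $W$ at 1, and call its run until it leaves $J$ an *attempt*. If an attempt ends at 2, begin another at the next visit to 1. The last attempt ends at $H_0$, and the expected number of attempts is 2. Between attempts, $W$ stays above 1. Since $\Gamma^-\le\Gamma$ by Jensen's inequality, subadditivity and Wald's identity give $\gamma^-\le2m_\Gamma(J)$.

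The sum of the increments of $M$ over all attempts is $M^-_{H_0}+M'$, where $M'$ is the integral of $g^+(W)\,dW$ over the attempts. Hence

$$E_1\|M^-_{H_0}+M'\|\le2m_R(J).\tag{4.3}$$

The vector $M'$ is the limit of an $L_2$-bounded martingale whose integrand vanishes when $W\le1$. We show that it is centred given $\mathcal L=\sigma(L^x_{H_0}:0\le x\le1)$. This orthogonality is familiar from proofs of the Ray–Knight theorems (see Jeulin 1985).

Let $\phi\ge0$ be continuous with support in $[0,1]$. Let $v$ solve $v''=2\phi v$ with $v=1$ on $[1,\infty)$, so that $v(0)\ge1$. By Itô's formula,

$$v(0)\exp\Big(-\int\phi(x)L^x_{H_0}\,dx\Big)=1+\int_0^{H_0}v'(W_t)\exp\Big(-\int_0^t\phi(W_r)\,dr\Big)dW_t .$$

The martingale on the right is bounded, and its integrand vanishes when $W>1$. So it is orthogonal to $M'$, and

$$E_1\Big[M'\exp\Big(-\int\phi(x)L^x_{H_0}\,dx\Big)\Big]=0 .$$

These exponentials form a multiplicative class that contains 1 and generates $\mathcal L$. Thus $E_1[M'\mid\mathcal L]=0$. By Lemma 4.2(i), $M^-_{H_0}$ is $\mathcal L$-measurable. Conditioning on $\mathcal L$ in (4.3) gives $\mu^-\le2m_R(J)$. □

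### 4.5. Proof of Theorem 2.2

Let $\zeta$ be an independent exponential time with mean $T$. Its density is at least $1/(eT)$ on $[0,T]$. It therefore suffices to bound the probabilities of $S_\zeta>K\Gamma_\zeta$ and of $\Gamma_\zeta>KS_\zeta$ by $CK^{-1/3}$. We shall compare both variables with one deterministic function of the range of the path.

By Fatou's lemma we may assume that $\Theta$ is finite, and we may alter the model outside an arbitrarily large compact subinterval of $I$. We set all drifts equal to 0 and $\sigma$ equal to 1 on the rest of $\mathbb R$. Then $Y=s(X)$ is a recurrent diffusion on $\mathbb R$, which we normalize so that $Y_0=0$.

In this subsection $P_y$, $H_b$, $R$ and $\Gamma$ refer to $Y$ in its own time. Functionals evaluated at hitting times have the same laws as for Brownian motion.

Let $A^+$ be built from $g^+=g\mathbf 1_{(0,\infty)}$. Put $w(b)=E_0\Gamma^+(0,H_b)$ for $b>0$, and $w(b)=0$ for $b\le0$. The function $w$ is non-decreasing. It is continuous, because the expected local times between $H_b$ and $H_{b'}$ are at most $2(b'-b)$. Let

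$$w^+=w\Big(\max_{t\le\zeta}Y_t\Big).$$

We prove that, with $0/0=0$,

$$E\frac{A^+(0,\zeta)}{w^+}\le C,\qquad P\big(A(0,\zeta)<\delta w^+\big)\le C\delta^{1/2}\quad(\delta>0).\tag{4.4}$$

This implies the theorem. Indeed, define $w^-$ in the same way from the negative half-line, and put $w^*=w^+\vee w^-$. If $A(0,\zeta)>KA'(0,\zeta)$, then either $A(0,\zeta)>K^{1/3}w^*$ or $A'(0,\zeta)<K^{-2/3}w^*$. Since $A\le A^++A^-$, each event has probability at most $CK^{-1/3}$ by (4.4) and its mirror image.

*Preliminaries.* Assertion (4.4) is trivial if $g^+=0$ almost everywhere. Otherwise $w(b)\to\infty$ as $b\to\infty$. By Lemma 4.2,

$$E_yA^+(0,H_b)\le16w(b),\qquad y<b.\tag{4.5}$$

Markov's inequality and Lemma 4.1 then give $E_yA^+(0,H_b)^2\le Cw(b)^2$.

For $k\in\mathbb Z$, let $b_k$ be the smallest solution of $w(b_k)=2^k$. Put

$$q_k=P_0(H_{b_k}<\zeta),\qquad p_k=P_{b_k}(\zeta<H_{b_{k+1}}),\qquad F_k=\{H_{b_k}<\zeta<H_{b_{k+1}}\}.$$

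On $F_k$ we have $2^k\le w^+\le2^{k+1}$. Outside the union of the $F_k$ we have $w^+=0$, and $A^+(0,\zeta)=0$ by (4.5), almost surely. Lack of memory gives $p_kq_k=q_k-q_{k+1}$. Hence

$$\sum_kp_kq_k^\alpha\le\int_0^1q^{\alpha-1}dq=\frac1\alpha,\qquad0<\alpha\le1.\tag{4.6}$$

*The second bound in (4.4).* Let $w(b)>0$ and put $\varepsilon=P_0(\Gamma^+(0,H_b)\le\delta w(b))$. Lemmas 4.2(iii) and 4.1 give $\varepsilon w(b)\le\delta w(b)$, so $\varepsilon\le\delta$. Since $\Gamma\ge\Gamma^+$, it follows from (4.2) that, for both choices of $A$,

$$P_0\big(A(0,H_b)\le\delta w(b)\big)\le\inf_{n\ge1}(n\Lambda\delta+2^{-n})\le C\delta^{3/4}.$$

On $F_k$, the inequality $A(0,\zeta)<\delta w^+$ implies $A(0,H_{b_k})\le2\delta w(b_k)$. By the Markov property at $H_{b_k}$ and (4.6),

$$P\big(A(0,\zeta)<\delta w^+\big)\le\sum_kp_k\min(C\delta^{3/4},q_k)\le C\delta^{1/2}\sum_kp_kq_k^{1/3}\le C\delta^{1/2}.$$

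*The first bound in (4.4).* On $F_k$, split the path at $H_{b_k}$. By the Cauchy–Schwarz inequality, the part before $H_{b_k}$ contributes at most

$$\sum_k2^{-k}p_kE_0\big[A^+(0,H_{b_k});\,H_{b_k}<\zeta\big]\le C\sum_kp_kq_k^{1/2}\le C .$$

The part after $H_{b_k}$ contributes at most $\sum_k2^{-k}q_kr_k$, where

$$r_k=E_{b_k}\big[A^+(0,\zeta);\,\zeta<H_{b_{k+1}}\big].$$

We claim that

$$r_k\le C2^k\sum_{j\ge0}2^{-j}(p_{k-j}+\dots+p_k).\tag{4.7}$$

Since $q_k\le q_i$ for $i\le k$, the claim and (4.6) bound this contribution by $C\sum_j2^{-j}(j+1)$, as required.

To prove (4.7), fix $k$, write $b=b_{k+1}$, and let $u(y)=P_y(\zeta<H_b)=1-E_ye^{-H_b/T}$ for $y\le b$. This function is continuous and strictly decreasing, with $u(b_k)=p_k$. Put $z_{-1}=b$. For $i\ge0$, let $z_i$ solve $u(z_i)=2^ip_k$, with $z_i=-\infty$ if there is no solution.

Start $Y$ at $z_0=b_k$ and cut its path up to $H_b$ into *steps*. A step of type $i\ge0$ begins at $z_i$ and ends on reaching $z_{i-1}$ or $z_{i+1}$. Let $\eta$ be the duration of such a step, and let $\rho_x=\inf\{t:A^+(0,t)>x\}$. During the step $u(Y)\le2^{i+1}p_k$. By the Markov property at $\rho_x$ and (4.5),

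$$\begin{aligned}E_{z_i}\big[A^+(0,\eta\wedge\zeta);\,\zeta<H_b\big]&=\int_0^\infty E_{z_i}\big[u(Y_{\rho_x});\,\rho_x<\eta\wedge\zeta\big]\,dx\\&\le2^{i+1}p_k\,E_{z_i}A^+(0,\eta)\le32\cdot2^ip_k\,w(z_{i-1}).\end{aligned}\tag{4.8}$$

We next count the steps that begin before $\zeta\wedge H_b$. For $0\le j<i$, the probability of passing from $z_j$ to $z_i$ before this time is at most $u(z_j)/u(z_i)=2^{j-i}$. So for $i\ge1$, a first passage from $z_{i-1}$ to $z_i$ occurs with probability at most $2^{-i}$, and each further one with conditional probability at most $1/2$. The expected number of these passages is at most $2^{1-i}$. Every passage from $z_{i+1}$ to $z_i$ is preceded by one in the opposite direction. Including the initial step, the expected number of steps of type $i$ is thus at most $3\cdot2^{-i}$.

Subadditivity and (4.8) now give

$$r_k\le96\,p_k\sum_{i\ge-1}w(z_i)\le96\,p_k\sum_{j\ge0}2^{k+1-j}\,\#\{i\ge-1:z_i>b_{k-j}\},$$

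where $w(-\infty)=0$. For $i\ge0$, the inequality $z_i>b_{k-j}$ means that $2^ip_k<u(b_{k-j})$. So the cardinality is at most $2u(b_{k-j})/p_k$. Finally, a union bound over the successive passages from $b_{k-j}$ up to $b_{k+1}$ gives $u(b_{k-j})\le p_{k-j}+\dots+p_k$. This proves (4.7). □

### 4.6. Proof of Proposition 2.4

Throughout, the true drift is zero and $X$ is a standard Brownian motion started at the origin.

(i) Let $T<1$, and let $\varphi_v$ be the $N(0,v)$ density. Take the drifts $\varphi_{1-t}(x-a)$, $a\in\mathbb Q$. With $\Phi$ the standard normal distribution function,

$$M_t^a=\Phi\Big(\frac{X_t-a}{\sqrt{1-t}}\Big)-\Phi(-a),$$

so $S_T\le1$. On the other hand, $\Gamma_T^2\ge(2/\pi)\sup_a[M^a]_T$. Letting $a\to X_1$, we obtain

$$E\Gamma_T^2\ge\frac2\pi\int_0^TE\varphi_{1-t}(X_t-X_1)^2\,dt=c\log\frac1{1-T}.$$

So the first inequality in (2.3) fails for $p=2$ as $T\uparrow1$.

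For the second inequality, define $F$ by $F(0)=0$ and $F'(y)=e^{-y^2/2}\int_0^ye^{z^2/2}dz$. Then $F\ge0$, the function $F'$ is bounded and vanishes at infinity, and

$$F''(y)=1-yF'(y),\qquad|F''(y)|\le\frac{C}{1+y^2}.$$

Take the drifts $\theta_a(t,x)=(1-t)^{-1/2}F'((x-a)/\sqrt{1-t})$, $a\in\mathbb Q$, and let $T=1-e^{-2n}$ with $n\ge2$. By Itô's formula,

$$M_T^a=F\big(e^n(X_T-a)\big)-F(-a)-n .$$

Letting $a\to X_T$ shows that $S_T\ge n$.

The curve $a\mapsto\theta_a(\cdot,X_\cdot)$ in $L_2[0,T]$ has diameter at most $C\sqrt n$ and tends to 0 at both ends. To bound its length $\ell$, split $[0,T]$ into the $n$ intervals on which $e^{-2k-2}\le1-t\le e^{-2k}$. On the $k$th interval, the $L_2$ norm of $\partial_a\theta_a$ is at most

$$Ce^k\sup_t\big(1+e^{2k}(X_t-a)^2\big)^{-1}.$$

The integral of this bound over $a$ is at most $C(1+e^k\omega_k)$, where $\omega_k$ is the oscillation of $X$ on the interval. Hence $E\ell\le Cn$. The $\varepsilon$-covering number of the curve is at most $1+\ell/\varepsilon$. Dudley's entropy bound and Jensen's inequality give

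$$E\Gamma_T\le C\int_0^{C\sqrt n}\sqrt{\log(1+Cn/\varepsilon)}\,d\varepsilon\le C\sqrt{n\log n}.$$

So the second inequality in (2.3) fails for $p=1$.

(ii) We use the classical example of a bounded harmonic function with an unbounded conjugate. Let $X$ be planar, and let $\tau$ be its exit time from the unit disc. For $a$ in a countable dense subset of the circle $|a|=1+\varepsilon$, put $F_a(z)=\log(1-z/a)$ on the disc. Besides the zero drift, one model has the drifts $\nabla\operatorname{Im}F_a$ and the other has the drifts $\nabla\operatorname{Re}F_a$.

By the Cauchy–Riemann equations the two families differ by a rotation through a right angle, so their Hellinger semimetrics agree. Their martingales are $\operatorname{Im}F_a(X_t)$ and $\operatorname{Re}F_a(X_t)$. The former are bounded by $\pi/2$. For the latter, letting $a\to(1+\varepsilon)X_\tau$ gives $S_\tau\ge\log(1/\varepsilon)$. □
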